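# The Exact Rate of a Shrinking Projection Algorithm in Euclidean Spaces under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case rate of a shrinking projection algorithm for common solutions of a monotone inclusion and a non-expansive fixed-point problem, in a space of finite dimension $d$ and under a local linear error bound. With exact computations, the distance to the nearest solution is $O(\exp(-cn^{1/d}))$, and the exponent $1/d$ cannot be increased. The algorithm is thus faster than every power of $1/n$, but it need not converge linearly when $d\ge2$. Known computational errors, summable or not, do not accumulate. The proof rests on a counting theorem for cutting planes, which also applies without error bounds. On a compact convex set, Kelley's method with nearest-point tie-breaking minimizes a Lipschitz convex function to accuracy $\varepsilon$ in $O(\log^{d+1}(1/\varepsilon))$ steps, and order $\log^{d-3}(1/\varepsilon)$ can be necessary when $d\ge4$. The same upper bound holds for simplicial decomposition applied to continuous paramonotone variational inequalities on such sets. All constants depend on $d$.

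**Keywords:** shrinking projection method; monotone operator; non-expansive mapping; error bound; cutting-plane method

**MSC:** 47H05; 47H09; 47J25; 90C25

## 1. Introduction—Preliminaries

Throughout, $H$ is a real Hilbert space of finite dimension $d\ge1$, $C$ is a non-empty closed convex subset of $H$, and $Proj_C$ is the metric projection onto $C$. A mapping $A$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ on its domain. A mapping $S$ is non-expansive if $\|Sx-Sy\|\le\|x-y\|$, and $T$ is firmly non-expansive if $2T-Id$ is non-expansive. The resolvent of a maximally monotone operator $B$ is $J_r=(Id+rB)^{-1}$, where $r>0$. By Minty's theorem, the resolvents are exactly the firmly non-expansive self-mappings of $H$.

Let $S:C\to C$ be non-expansive, let $A:C\to H$ be monotone and $L$-Lipschitz continuous, and let $B$ be maximally monotone with domain in $C$. Assume that
$$\Omega=Fix(S)\cap(A+B)^{-1}(0)\ne\emptyset .$$
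Take $\alpha_n\in[0,a]$ with $a<1$, and $r_n\in[b,c]\subset(0,1/(\sqrt2L))$. Kutbi, Latif and Qin [1] combined Tseng's splitting [2] with the shrinking projection method of Takahashi, Takeuchi and Kubota [3] as follows:
$$
\begin{cases}
x_0\in C,\quad C_0=C,\\
z_n=J_{r_n}(x_n-r_nAx_n-e_n),\\
y_n=\alpha_nx_n+(1-\alpha_n)S\,Proj_C(z_n-r_nAz_n+r_nAx_n+e_n),\\
C_{n+1}=\{w\in C_n:\|y_n-w\|^2\le\|x_n-w\|^2-(1-\alpha_n)(1-2r_n^2L^2)\|x_n-z_n\|^2+2\|e_n\|^2\},\\
x_{n+1}=Proj_{C_{n+1}}x_0 .
\end{cases}\tag{1}
$$
The errors $e_n$ are known to the algorithm. It is shown in [1], also in infinite dimensions for sequentially weakly continuous $A$, that $e_n\to0$ implies strong convergence to $x^*=Proj_\Omega x_0$. No rate is given there.

The usual hypothesis for obtaining a rate is an error bound. Put $R=\|x_0-x^*\|$ and
$$\operatorname{res}(x)=\|x-Sx\|+\|x-J_b(x-bAx)\| .$$
This function is continuous on $C$ and vanishes exactly on $\Omega$. We will assume that, for some $\kappa\ge1$,
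$$\operatorname{dist}(x,\Omega)\le\kappa\operatorname{res}(x)\qquad\text{whenever }x\in C,\ \|x-x_0\|\le R. \tag{2}$$
The set in (2) is compact and meets $\Omega$ only at $x^*$, so an inequality of this form near $x^*$ suffices. It holds, for example, if $A$ is strongly monotone, or if the graphs of $S$, $A$ and $B$ are finite unions of polyhedra [4].

Under such error bounds, iterations of averaged mappings converge linearly [5], but generally not to the nearest solution. The nearest solution is found by Haugazeau's method and its descendants [6–8], which project onto two half-spaces, and by Halpern-type iterations. The general estimates we know for these methods under error bounds are polynomial; see Pang [9] and Barros, Guigues, Behling and Santos [10]. Algorithm (1) keeps all of its half-spaces, at a growing cost per step, and one would like to know what this memory achieves. Pang [11] showed that a long memory speeds up a feasibility method that projects the current iterate, but that method does not seek the nearest solution. Non-summable errors have been studied by Kimura [12] for shrinking projections, and by Le, Mordukhovich and Théra [13] for proximal and Tseng algorithms.

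In this paper, we show that under (2), and with $e_n=0$, the worst-case rate of (1) is
$$\|x_n-x^*\|=\exp\big(-\Theta(n^{1/d})\big).$$
Theorem 2 gives the upper bound and accounts for the errors. Theorem 3 and Corollary 2 give the lower bound. Our constants grow rapidly with $d$, so the results describe the dependence on $n$ in each fixed dimension.

The upper bound follows from a general theorem on cutting planes, which we also apply to two older algorithms. The first is simplicial decomposition [14], which contains the fully corrective Frank–Wolfe method. The latter is known to converge linearly for smooth strongly convex functions on polytopes [15]. We obtain a superpolynomial rate on every compact convex set, without strong convexity.

The second is the method of Cheney–Goldstein and Kelley [16,17]. An example of Nemirovskii [18, Section XV.1.1] shows that it may need a power of $1/\varepsilon$ steps in fixed dimension. That example chooses unfavorably among the minimizers of the model. We prove that a consistent choice reduces the worst case to a power of $\log(1/\varepsilon)$, with exponent between $d-3$ and $d+1$. We do not determine this exponent exactly.

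The proofs use the following tools. The first lemma collects classical facts; see [19] for (i) and (ii), [20] for (iii), and [21] for (iv).

**Lemma 1.**

*(i) (Helly) If finitely many convex subsets of $\mathbb R^D$ have empty intersection, then at most $D+1$ of them already have empty intersection.*

*(ii) (Minkowski–Radon) Every non-empty compact convex set $P\subset\mathbb R^D$ contains a point $p$ such that $\max_P\varphi\le(D+1)\varphi(p)$ for all affine functions $\varphi$ that are nonnegative on $P$.*

*(iii) (Kirszbraun) A non-expansive mapping from a subset of $H$ into $H$ has a non-expansive extension to $H$.*

*(iv) (Hoffman) Let $P$ be a polytope, let $g$ be a maximum of finitely many affine functions, and suppose that $P_0=\{x\in P:g(x)\le0\}$ is non-empty. Then $\operatorname{dist}(x,P_0)\le K\max\{g(x),0\}$ on $P$ for some constant $K$.*

**Lemma 2.** *Let $0<\delta\le1\le M$. Let $u_1,\dots,u_T\in\mathbb R^D$ have norm at most $M$, and let $\ell_1,\dots,\ell_T$ be linear functionals of norm at most one. Suppose that*
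$$|\ell_i(u_k)|\le1\quad(k\le i),\qquad \ell_i(u_k-u_i)\ge\delta\quad(k>i).$$
*Then $T\le(8/\delta)^D(1+2^{D+1}D\ln M)$.*

**Proof.** Let $P_k$ be the convex hull of the unit ball and $\pm u_1,\dots,\pm u_k$. For $i>k$ we have $|\ell_i|\le1$ on $P_k$. Hence $u_{k+1},\dots,u_T$ have mutual distances at least $\delta$ in the norm whose unit ball is $P_k$. Comparing volumes shows that at most $(1+6/\delta)^D$ of them lie in $3P_k$.

Put $Q=\lfloor(7/\delta)^D\rfloor+1\le(8/\delta)^D$. If $k+Q\le T$, then some $u\in\{u_{k+1},\dots,u_{k+Q}\}$ lies outside $3P_k$. The set $\frac12(u+P_k)$ is contained in $P_{k+Q}$ and is disjoint from $P_k$, so
$$\operatorname{vol}P_{k+Q}\ge(1+2^{-D})\operatorname{vol}P_k .$$
Since $P_T\subset MP_0$ and $\ln(1+2^{-D})\ge2^{-D-1}$, we get $\lfloor T/Q\rfloor\le2^{D+1}D\ln M$. $\square$

The last lemma describes one step of (1). Its first inequality is the estimate used in [1]. From now on,
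$$\theta=(1-a)(1-2c^2L^2)\in(0,1].$$

**Lemma 3.** *Let $x\in C$, $e\in H$, $\alpha\in[0,a]$ and $r\in[b,c]$. Put $\theta'=(1-\alpha)(1-2r^2L^2)$ and*
$$z=J_r(x-rAx-e),\qquad v=z-rAz+rAx+e,\qquad y=\alpha x+(1-\alpha)S\,Proj_Cv,$$
$$\psi(w)=\|y-w\|^2-\|x-w\|^2+\theta'\|x-z\|^2-2\|e\|^2,\qquad \mu=\big(\|x-y\|^2+\theta'\|x-z\|^2\big)^{1/2}.$$
*Then $\psi$ is affine with gradient $2(x-y)$, and*
$$\psi\le0\ \text{ on }\Omega,\qquad \psi(x)=\mu^2-2\|e\|^2,\qquad \operatorname{res}(x)\le\frac{4\mu}\theta+2\|e\| .$$

**Proof.** Only the two inequalities need proof. Let $w\in\Omega$. Since $(x-v)/r\in(A+B)z$, we have $\langle x-v,z-w\rangle\ge0$. Therefore
$$
\begin{aligned}
\|v-w\|^2&\le\|x-w\|^2-\|x-z\|^2+\|v-z\|^2\\
&\le\|x-w\|^2-(1-2r^2L^2)\|x-z\|^2+2\|e\|^2 .
\end{aligned}
$$
Together with $\|y-w\|^2\le\alpha\|x-w\|^2+(1-\alpha)\|v-w\|^2$, this gives $\psi(w)\le0$.

Let $p_s=\|x-J_s(x-sAx)\|$. Monotonicity of $B$ and the Cauchy–Schwarz inequality give $(p_b/b-p_r/r)(p_r-p_b)\ge0$. Since $b\le r$, it follows that $p_b\le p_r\le\|x-z\|+\|e\|$. Moreover,
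$$\|x-Sx\|\le\|x-S\,Proj_Cv\|+\|v-x\|\le\frac{\|x-y\|}{1-a}+2\|x-z\|+\|e\| .$$
Add these estimates, and note that $\|x-y\|/(1-a)$ and $\|x-z\|$ are both at most $\mu/\theta$. $\square$

Taking $e=0$, we see that every point of $C\setminus\Omega$ lies outside some closed half-space containing $\Omega$. Thus $\Omega$ is closed and convex. The lemma also gives $\Omega\subset C_n$, so (1) is well defined.

## 2. Main Results

We begin with the counting theorem. In it, the inequality $\phi_k\le0$ is the cut made at the point $p_k$. Condition (b) says that each cut removes a fixed fraction of the infeasibility $\rho_k$. Condition (c) says that the cuts remove the whole convex hull of the points visited so far.

**Theorem 1.** *Let $p_1,\dots,p_N\in\mathbb R^d$ lie within distance $R$ of a point $z$. Let $\phi_1,\dots,\phi_N$ be $1$-Lipschitz affine functions with $\phi_i(z)\le0$. Let $\rho_1,\dots,\rho_N\in(0,R]$ and $\gamma\in(0,1]$. Assume that*

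*(a) $\phi_i(p_k)\le0$ whenever $i<k$;*

*(b) $\phi_i(p_k)\le\rho_k$ and $\phi_k(p_k)\ge\gamma\rho_k$ for all $i,k$;*

*(c) for every $j$ and every $y\in\operatorname{conv}\{p_1,\dots,p_j\}$, there is $i\le j$ with $\phi_i(y)>0$.*

*Then*
$$\min_k\rho_k\le R\exp\Big(1-\frac{N^{1/d}}{K(d,\gamma)}\Big),\qquad\text{where}\quad K(d,\gamma)=4(d+1)\Big(\frac{16(d+1)}\gamma\Big)^{d+1}.$$

**Proof.** We will describe each index $j$ by at most $d$ successive choices, each made from a list of logarithmic length.

After translating and scaling, we may assume that $z=0$ and $R=1$. Put $D=d+1$ and $\varepsilon=\min_k\rho_k$. Write $\phi_i(x)=\langle g_i,x\rangle+\beta_i$. Then $\|g_i\|\le1$, and $\phi_i(0)\le0<\phi_i(p_i)$ gives $|\beta_i|\le1$. Define vectors and linear functionals on $\mathbb R^D$ by
$$u_k=\frac{(p_k,1)}{\rho_k},\qquad \ell_i(x,s)=-\frac{\langle g_i,x\rangle+\beta_is}{D}.$$
Then $\|u_k\|\le2/\varepsilon$ and $\|\ell_i\|\le1$. By (a) and (b),
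$$\ell_i(u_k)\ge-\frac1D\quad\text{for all }i,k,\qquad \ell_i(u_k-u_i)\ge\frac\gamma D\quad\text{for }k>i. \tag{3}$$

For $0\le m<N$, let
$$F(m)=\{i:\ m<i\le N,\ \ |\ell_i(u_k)|\le1\text{ for all }m<k\le i\}.$$
Lemma 2 applies to the subsequence indexed by $F(m)$. Hence
$$|F(m)|\le T:=(8D/\gamma)^D\big(1+2^{D+1}D\ln(2/\varepsilon)\big). \tag{4}$$

Fix $j\le N$. By (c), the set $Y=\operatorname{conv}\{p_1,\dots,p_j\}$ and the half-spaces $\{\phi_i\le0\}$, $i\le j$, have empty intersection. All these half-spaces contain $z$, so the subfamily provided by Helly's theorem includes $Y$. Thus there is a set $I_j\subset\{1,\dots,j\}$ with $|I_j|\le d$ such that
$$\max_{i\in I_j}\phi_i(y)>0\qquad\text{for all }y\in Y. \tag{5}$$
The set $I_j$ plays the role of a basis in generalized linear programming [22].

We claim that
$$I_j\cap F(m)\ne\emptyset\qquad\text{for every }0\le m<j. \tag{6}$$
Let $P=\operatorname{conv}\{u_{m+1},\dots,u_j\}$, and let $p\in P$ be the point given by Lemma 1(ii). It is a positive multiple of $(y,1)$ for some $y\in\operatorname{conv}\{p_{m+1},\dots,p_j\}$. By (5), there is $i\in I_j$ with $\phi_i(y)>0$, that is, $\ell_i(p)<0$. Condition (a) forces $i>m$. By (3), the affine function $\ell_i+1/D$ is nonnegative on $P$. Therefore
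$$0\le\ell_i+\frac1D\le(D+1)\Big(\ell_i(p)+\frac1D\Big)<1+\frac1D\qquad\text{on }P.$$
So $|\ell_i|\le1$ on $P$. Since $i\le j$, we get $i\in F(m)$, which proves (6).

Start with $i_0=0$. As long as $i_s<j$, use (6) to choose $i_{s+1}\in I_j\cap F(i_s)$. The chosen indices are strictly increasing elements of $I_j$, so the process reaches $j$ in at most $d$ steps.

Thus every $j\in\{1,\dots,N\}$ ends a chain that starts at $0$, has at most $d$ steps, and satisfies $i_{s+1}\in F(i_s)$. The sets $F(m)$ do not depend on $j$. Counting the chains by (4), we obtain
$$N\le T+T^2+\dots+T^d\le(T+1)^d\le\big[K(d,\gamma)\,(1+\ln(1/\varepsilon))\big]^d .$$
Solving for $\varepsilon$ completes the proof. $\square$

**Theorem 2.** *Let $\dim H=d$, let the data of (1) be as in Section 1, and assume (2). Put $\gamma=\theta/(32\kappa)$ and $K=K(d,\gamma)$. Then, for every error sequence $\{e_n\}$ and all $0\le m<n$,*
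$$\|x_n-x^*\|^2\le6R^2\exp\Big(-\frac{(n-m)^{1/d}}K\Big)+\frac{2R}\gamma\max_{m\le k<n}\|e_k\| .$$

**Proof.** Put $\rho_k=\operatorname{dist}(x_k,\Omega)$. Since $x_k=Proj_{C_k}x_0$ and $x^*\in C_{k+1}\subset C_k$, the sequence $\|x_k-x_0\|$ is nondecreasing and
$$\|x_k-x^*\|^2\le R^2-\|x_k-x_0\|^2 .$$
In particular, (2) applies to $x_k$, and $\rho_k\le\|x_k-x^*\|\le R$. Since $R\le\|x_k-x_0\|+\rho_k$, we also have
$$\|x_n-x^*\|^2\le R^2-\|x_k-x_0\|^2\le2R\rho_k\qquad(k\le n). \tag{7}$$
If $\gamma\rho_k\le\|e_k\|$ for some $m\le k<n$, then (7) proves the theorem. We may therefore assume that $\|e_k\|<\gamma\rho_k$ for all these $k$.

Let $\psi_k$ and $\mu_k$ be the quantities of Lemma 3 at step $k$. By that lemma and (2),
$$\frac{\rho_k}\kappa\le\frac{4\mu_k}\theta+\frac{\rho_k}{16\kappa}.$$
Hence $\mu_k\ge4\gamma\rho_k$ and $\psi_k(x_k)\ge\mu_k^2/2>0$. As $\psi_k(x^*)\le0$, the function $\psi_k$ is not constant, so $y_k\ne x_k$. Define
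$$\phi_k=\frac{\psi_k}{2\|x_k-y_k\|}\qquad(m\le k<n).$$
These functions are affine, $1$-Lipschitz and nonpositive on $\Omega$.

We apply Theorem 1 to $x_m,\dots,x_{n-1}$, with $z=x^*$. Condition (a) holds because $x_k\in C_k$. Condition (b) holds because $\phi_i\le\operatorname{dist}(\cdot,\Omega)$ and
$$\phi_k(x_k)\ge\frac{\mu_k^2}{4\|x_k-y_k\|}\ge\frac{\mu_k}4\ge\gamma\rho_k .$$
For (c), suppose that $y\in\operatorname{conv}\{x_m,\dots,x_j\}$ satisfies $\phi_i(y)\le0$ for $m\le i\le j$. Then $y\in C_m$, and consequently $y\in C_j$. By convexity, $\|y-x_0\|\le\|x_j-x_0\|$. Uniqueness of the projection gives $y=x_j$, which contradicts $\phi_j(x_j)>0$.

Theorem 1 now gives $\rho_k\le R\exp(1-(n-m)^{1/d}/K)$ for some $k<n$, and (7) finishes the proof. $\square$

Taking $m=0$ and $m=\lfloor n/2\rfloor$, we obtain the following.

**Corollary 1.** *Under the assumptions of Theorem 2, if $e_n=0$ for all $n$, then*
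$$\|x_n-x^*\|\le\sqrt6\,R\exp\big(-n^{1/d}/(2K)\big).$$
*If $\|e_n\|=O(n^{-p})$ for some $p>0$, then $\|x_n-x^*\|^2=O(n^{-p})$.*

The case $A=0$, $B=N_C$, $e_n=0$, where $N_C$ is the normal cone operator, is the shrinking projection method of [3] for one mapping.

If $\Omega$ is a single point and $e_n=0$, the rate is linear. Indeed, the iterates with $s\le\rho_k\le2s$ are then $\gamma s$-separated in a ball of radius $2s$. Their number is bounded independently of $s$, and (7) applies. The next theorem shows that in general the exponent $1/d$ is exact. As in the example of Genel and Lindenstrauss [23], we prescribe a trajectory and then use Kirszbraun's theorem.

**Theorem 3.** *Let $d\ge1$, $\lambda\in(0,1]$, $Z=\{0\}\times[0,\infty)^{d-1}$ and $x_0=(1,0,\dots,0)$. There are a constant $K'$ and a firmly non-expansive mapping $T:\mathbb R^d\to\mathbb R^d$ with*
$$Fix(T)=Z,\qquad \operatorname{dist}(x,Z)\le2\|x-Tx\|\quad(x\in\mathbb R^d),$$
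*such that the iteration*
$$
\begin{cases}
C_0=\mathbb R^d,\\
C_{n+1}=\{w\in C_n:\langle x_n-Tx_n,x_n-w\rangle\ge\lambda\|x_n-Tx_n\|^2\},\\
x_{n+1}=Proj_{C_{n+1}}x_0
\end{cases}\tag{8}
$$
*satisfies $\operatorname{dist}(x_n,Z)\ge\exp(-K'n^{1/d})$ for all $n$.*

**Proof.** Write points as $(t,h)\in\mathbb R\times\mathbb R^{d-1}$. Set
$$\tau=\frac{3\lambda}4,\qquad\eta=\frac\tau{20d},\qquad\beta=1+\frac d\eta,\qquad\tau_k=\tau(1-k\eta)\quad(0\le k<d).$$
Note that $\tau/2\le\tau_k\le\tau$.

*Step 1. The points.* For $m\ge0$, let $t_m=(1-\tau)^m$ and
$$V_m=\{0\}\cup\{\beta^it_m:\ i\ge1,\ 2d\beta^{2i}t_m\le\tau^2\}.$$
Stage $m$ consists of the points $(t_m,h)$ with $h_1\ge\dots\ge h_{d-1}$ and all $h_l\in V_m$. List the stages in order, and list each stage in increasing lexicographic order of $h$. Call the resulting sequence $x_0,x_1,\dots$. Stage $0$ consists of the given point $x_0$.

Since $|V_m|$ is at least a positive constant times $m+1$, stage $m$ has at least a positive constant times $(m+1)^{d-1}$ points. If $x_n$ belongs to stage $m$, then $n$ is therefore at least a positive constant times $m^d$. Hence
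$$\operatorname{dist}(x_n,Z)=t_m\ge\exp(-K'n^{1/d})$$
for some $K'=K'(d,\lambda)$. It remains to realize this sequence by (8).

*Step 2. The cuts.* For a listed point $x=(t,h)$, put $\hat h_l=\beta\max\{h_l,t\}$. If $x$ is the last point of its stage, set $k=0$. Otherwise the next point has the form
$$(t,h_1,\dots,h_{k-1},\hat h_k,0,\dots,0),$$
and this defines $k\ge1$. Put $\sigma_l=\tau_lt/(\hat h_l-h_l)$ for $1\le l\le k$, and $\sigma_l=0$ for $l>k$. Then
$$0\le\sigma_l\max\{h_l,t\}\le\frac{\tau\eta t}d,\qquad\|\sigma\|\le\eta,\qquad\langle\sigma,h\rangle\le\tau\eta t. \tag{9}$$
Associate with $x$ the half-space
$$\Pi_x=\{(t',h'):\ t-t'+\langle\sigma,h'-h\rangle\ge\tau_kt\}.$$

We check that every later listed point $(t',h')$ belongs to $\Pi_x$. If $t'<t$, then $t-t'\ge\tau t$. This suffices when $k=0$. When $k\ge1$, it suffices because $\langle\sigma,h'-h\rangle\ge-\tau\eta t$.

If $t'=t$, let $l$ be the first index with $h_l'\ne h_l$. Then $l\le k$ and $h'_l\ge\hat h_l$, so
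$$\langle\sigma,h'-h\rangle\ge\tau_lt-\sum_{i>l}\sigma_ih_i\ge\tau_kt. \tag{10}$$
For the last inequality, the sum vanishes if $l=k$, and it is at most $\tau\eta t\le(\tau_l-\tau_k)t$ if $l<k$.

*Step 3. The projections.* Let $x=(t,h)$ belong to a stage $m\ge1$. We show that $x$ is the projection of $x_0$ onto the intersection of the earlier half-spaces. By Step 2, it is enough to write $x_0-x=(1-t,-h)$ as a nonnegative combination of outer normals of earlier half-spaces whose boundaries contain $x$.

The last point of stage $m-1$ gives the half-space $\{t'\le t\}$, with outer normal $(1,0)$. Let $p$ be the number of nonzero coordinates of $h$. For $1\le l\le p$, consider the point immediately preceding $(t,h_1,\dots,h_l,0,\dots,0)$. It belongs to stage $m$ and has $k=l$. The boundary of its half-space contains $x$, and its outer normal $(1,-\sigma^l)$ satisfies
$$\sigma^l_l\ge\frac{\tau t}{2h_l},\qquad 0\le\sigma^l_i\le\frac{\tau\eta t}{dh_i}\quad(i<l),\qquad\sigma^l_i=0\quad(i>l).$$

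Solve the triangular system $h=\sum_{l\le p}\nu_l\sigma^l$. Downward induction gives $0\le\nu_i\le2h_i^2/(\tau t)$. Indeed, if this holds for the indices $l>i$, then $h_l\le h_i$ yields
$$0\le\sum_{l>i}\nu_l\sigma_i^l\le2\eta h_i\le h_i,$$
so $0\le\nu_i\sigma^i_i\le h_i$. By the definition of $V_m$, each $\nu_l$ is at most $\tau/d$. Thus $\sum_l\nu_l\le\tau\le1-t$, and the required combination is
$$x_0-x=\Big(1-t-\sum_l\nu_l\Big)(1,0)+\sum_l\nu_l\,(1,-\sigma^l).$$

*Step 4. The mapping.* Let $U$ be the identity on $Z$. At a listed point $x=(t,h)$, put
$$\chi=\frac{1-k\eta}{1+\|\sigma\|^2},\qquad\xi=3\chi t\sigma,\qquad Ux=\big(3(1-\chi)t,\ h+\xi\big).$$
By (9),
$$0\le1-\chi\le\frac\tau{20},\qquad\|\xi\|\le\frac{3\tau t}{20},\qquad\langle\xi,h\rangle\le\frac{3\tau^2t^2}{20}.$$
Let $x'=(t',h')$ be a later listed point, or a point of $Z$, in which case we put $\xi'=0$. These bounds give
$$\|Ux-Ux'\|^2\le\|h-h'\|^2+\frac{\tau^2t^2}8+2\langle\xi-\xi',h-h'\rangle. \tag{11}$$
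The vectors $\xi,\xi',h,h'$ have nonnegative coordinates. If $t'<t$, then
$$2\langle\xi-\xi',h-h'\rangle\le2\langle\xi,h\rangle+2\langle\xi',h'\rangle\le\tfrac35\tau^2t^2,$$
while $(t-t')^2\ge\tau^2t^2$. If $t'=t$, then (10) gives
$$2\langle\xi-\xi',h-h'\rangle\le-2\langle\xi,h'-h\rangle+2\langle\xi',h'\rangle\le-\tfrac32\tau t^2+\tfrac3{10}\tau^2t^2 .$$
In both cases, the right side of (11) is at most $\|x-x'\|^2$.

Extend $U$ to a non-expansive mapping on $\mathbb R^d$, and set
$$T=\tfrac12Proj_Z+\tfrac14(Id+U).$$
This is an average of two firmly non-expansive mappings that fix every point of $Z$. It is therefore firmly non-expansive. Since $Id-U$ is monotone and vanishes on $Z$,
$$\langle x-Tx,x-Proj_Zx\rangle\ge\tfrac12\operatorname{dist}(x,Z)^2\qquad(x\in\mathbb R^d).$$
This proves the error bound and $Fix(T)=Z$.

Finally, at a listed point we have $x-Tx=\frac34\chi t\,(1,-\sigma)$, so the cut in (8) is exactly $\Pi_x$. By Step 3 and induction, (8) generates the listed sequence. $\square$

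**Corollary 2.** *In (1), take $C=H=\mathbb R^d$, $A=0$, $e_n=0$, and any admissible constant parameters $\alpha_n=a$ and $r_n=b=c$. There is a problem with $B=0$, and another with $S=Id$, each satisfying (2) with $\kappa=2$ and $R=1$, for which*
$$\exp(-K'n^{1/d})\le\|x_n-x^*\|\le\sqrt6\exp\big(-n^{1/d}/(2K)\big)\qquad(n\ge0).$$

**Proof.** If $S=T$ and $B=0$, then (1) is (8) with $\lambda=(1-a)/2$. If $S=Id$ and $B=(T^{-1}-Id)/b$, then (1) is (8) with $\lambda=(2-a-2b^2L^2)/2$. In both cases $\operatorname{res}(x)=\|x-Tx\|$. Apply Theorem 3 and Corollary 1. $\square$

## 3. Applications

We now apply Theorem 1 to variational inequalities and to convex minimization. No error bound is assumed. In this section, $C\subset\mathbb R^d$ is compact and convex with diameter $\Delta>0$, and $K_1=K(d+1,1)$.

For a convex set $Y\subset C$, let $VI(Y,A)$ be the set of $x\in Y$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in Y$. The gap function
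$$G(x)=\max_{y\in C}\langle Ax,x-y\rangle\qquad(x\in C)$$
is nonnegative and vanishes exactly on $VI(C,A)$. A monotone mapping is paramonotone if $\langle Ax-Ay,x-y\rangle=0$ implies $Ax=Ay$. Strictly monotone mappings and gradients of differentiable convex functions on $\mathbb R^d$ have this property.

**Theorem 4.** *Let $A:C\to\mathbb R^d$ be continuous and paramonotone, with $\|Ax\|\le M$ on $C$ for some $M>0$. Consider the simplicial decomposition method*
$$v_0\in C,\qquad x_n\in VI(\operatorname{conv}\{v_0,\dots,v_n\},A),\qquad v_{n+1}\in\arg\min_{v\in C}\langle Ax_n,v\rangle .$$
*Then, for every $N\ge1$,*
$$\min_{0\le n<N}G(x_n)\le11M\Delta\exp\big(-N^{1/(d+1)}/K_1\big).$$

**Proof.** We may assume that $v_0=0$, $M=\Delta=1$, and $G(x_k)>0$ for $k<N$. In $\mathbb R^{d+1}$, define for $0\le i,k<N$
$$p_k=(Ax_k,\langle Ax_k,x_k\rangle),\qquad\phi_i(g,s)=\tfrac12\big(s-\langle g,v_{i+1}\rangle\big),\qquad\rho_k=\tfrac12G(x_k).$$
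With $z=0$, $R=2$ and $\gamma=1$, all hypotheses of Theorem 1 except (c) follow from the definitions.

For $k<j\le N$, monotonicity and the choice of $x_j$ give
$$\langle Ax_k,x_k-x_j\rangle\ge\langle Ax_j,x_k-x_j\rangle\ge0 .$$
If the left side were zero, paramonotonicity would give $Ax_k=Ax_j$. We would then have $G(x_k)=\langle Ax_j,x_j-v_{k+1}\rangle\le0$, a contradiction.

Thus the function $(g,s)\mapsto s-\langle g,x_j\rangle$ is positive on $\operatorname{conv}\{p_0,\dots,p_{j-1}\}$. It is a convex combination of $2\phi_0,\dots,2\phi_{j-1}$ and of $s-\langle g,v_0\rangle$, and the last function is nonpositive at every $p_k$. This proves (c). Theorem 1 gives the result, since $4\exp(1)<11$. $\square$

If $A=\nabla f$ with $f$ convex, this is the fully corrective Frank–Wolfe method, and $f(x_n)-\min_Cf\le G(x_n)$.

Now let $f:\mathbb R^d\to\mathbb R$ be convex, with subgradients of norm at most $M>0$ on $C$. Kelley's method starts at $x_0\in C$, chooses $g_i\in\partial f(x_i)$, and for $n\ge1$ sets
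$$f_n(x)=\max_{i<n}\{f(x_i)+\langle g_i,x-x_i\rangle\},\qquad t_n=\min_Cf_n,\qquad x_n\in\arg\min_Cf_n. \tag{12}$$

**Theorem 5.** *In (12), let $x_n$ be the minimizer of $f_n$ on $C$ nearest to $x_0$. Then, for every $N\ge1$,*
$$\min_{1\le n\le N}f(x_n)-\min_Cf\le\min_{1\le n\le N}\big(f(x_n)-t_n\big)\le11M\Delta\exp\big(-N^{1/(d+1)}/K_1\big).$$
*In particular, this holds whenever the models $f_n$ have unique minimizers on $C$.*

**Proof.** The first inequality follows from $f_n\le f$. For the second, assume that $M=\Delta=1$ and $f(x_k)>t_k$ for $1\le k\le N$. Put
$$p_k=(x_k,t_k),\qquad\phi_i(x,t)=\tfrac12\big(f(x_i)+\langle g_i,x-x_i\rangle-t\big),\qquad\rho_k=\tfrac12\big(f(x_k)-t_k\big).$$
Both $t_k$ and $f(x_k)$ are within $1$ of $f(x_0)$. With $z=(x_0,f(x_0))$, $R=2$ and $\gamma=1$, again only (c) needs to be checked.

Suppose that $(y,s)\in\operatorname{conv}\{p_1,\dots,p_j\}$ satisfies $\phi_i(y,s)\le0$ for $1\le i\le j$. It also satisfies $\phi_0(y,s)\le0$, because every $p_k$ does. Since $\{t_k\}$ is nondecreasing,
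$$t_j\le f_j(y)\le s\le t_j .$$
Thus $y$ minimizes $f_j$, and it is a convex combination of points $x_k$ with $k\le j$ and $t_k=t_j$. For each such $k$, the point $x_j$ minimizes $f_k$, so $\|x_k-x_0\|\le\|x_j-x_0\|$. Hence $\|y-x_0\|\le\|x_j-x_0\|$, and therefore $y=x_j$. This contradicts $\phi_j(x_j,t_j)>0$. $\square$

Finally, we show that the exponent $d+1$ is correct up to an additive constant. The term involving $|s|$ in the construction is borrowed from Nemirovskii's example [18].

**Theorem 6.** *For each $d\ge4$ there is a constant $K_2$ with the following property. For every $N\ge1$ there are a polytope $C\subset\mathbb R^d$ of diameter $\Delta$, an $M$-Lipschitz convex function $f$ on $\mathbb R^d$, and $x_0\in C$, such that the models $f_1,\dots,f_N$ in (12) have unique minimizers on $C$ and*
$$f(x_n)-\min_Cf\ge M\Delta\exp\big(-K_2N^{1/(d-3)}\big)>0\qquad(0\le n\le N).$$

**Proof.** Put $k=d-3$, $m=\lceil N^{1/k}\rceil$ and $Q=100dm^2$. Consider the words $J=(j_1,\dots,j_p)$ with $0\le p\le k$ and letters in $\{1,\dots,m\}$. Order them lexicographically, with each word preceding its extensions. We use the following notation:

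- $j_l=0$ for $l>p$, and $\xi_J=\sum_lj_lQ^{-l}\in[0,1]$;
- $J|l$ is the prefix of $J$ of length $l$;
- $J^-$ is $J$ without its last letter;
- $J^+$ is the next word after $J$.

*Step 1. The affine pieces.* In coordinates $(s,u,v,w_1,\dots,w_k)$, let
$$C=[-1,1]\times\operatorname{conv}\{(\xi_J,\xi_J^2):J\text{ a word}\}\times[0,m+1]^k .$$
The affine function $q_J=v-2\xi_Ju+\xi_J^2$ takes values in $[0,1]$ on $C$. It vanishes there only when $(u,v)=(\xi_J,\xi_J^2)$. For a non-empty word $I=(i_1,\dots,i_l)$, define
$$\pi_I=Q^{2l-1}\big[(k+1-l)q_I-(k+2-l)q_{I^-}\big],\qquad c_I=i_l-w_l+\pi_I,\qquad\omega_I=4^{m(l-k)-i_l}.$$
Write $\pi_I(J)$ for the value of $\pi_I$ at $(u,v)=(\xi_J,\xi_J^2)$.

If $I^-$ is a prefix of $J$, then $\xi_I$, $\xi_{I^-}$ and $\xi_J$ lie in an interval of length $2mQ^{-l}$. Hence
$$|\pi_I(J)|\le4(k+1)m^2/Q\le1/25 .$$
Otherwise, $y=|\xi_J-\xi_{I^-}|$ is at least $Q^{1-l}/2$, and $|\xi_J-\xi_I|\le(1+2m/Q)y$. In this case
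$$\pi_I(J)\le Q^{2l-1}y^2(5km/Q-1)\le-Q/8<-m .$$

*Step 2. The points.* For $J$ of length $p$, define $P_J\in C$ by
$$s=0,\qquad(u,v)=(\xi_J,\xi_J^2),\qquad w_l=j_l+\pi_{J|l}(J)\ \ (l\le p),\qquad w_l=0\ \ (l>p).$$
If $I^-$ is not a prefix of $J$, then $c_I(P_J)<0$. If it is a prefix, then $c_I(P_J)$ is within $1/10$ of $i_l-j_l$, and it equals zero when $i_l=j_l$.

Consequently, $c_I(P_J)>0$ exactly when $I^-$ is a prefix of $J$ and $i_l>j_l$. In particular, $c_I(P_J)\le0$ for $I\le J$.

Among the words $I$ of a fixed length $l$ with $c_I(P_J)>0$, the value $\omega_Ic_I(P_J)$ is largest only for $i_l=j_l+1$. This largest value lies between $0.9\cdot4^{m(l-1-k)}$ and $1.1\cdot4^{m(l-k)-1}$, so greater lengths give greater values. Thus, if $J$ is not the last word,
$$\max_I\omega_Ic_I(P_J)\ge0.9\cdot4^{-mk},\quad\text{and the maximum is attained only at }I=J^+. \tag{13}$$

*Step 3. The function.* For a small $\delta\in(0,1]$, set
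$$\varphi=(k+1)v+\sum_{l=1}^kQ^{1-2l}w_l,\qquad f=\delta\varphi+\max\Big\{Q^{2k}|s|,\ \max_I\omega_Ic_I\Big\}.$$
Let $\Phi_J$ be the maximum of $Q^{2k}|s|$ and of the functions $\omega_Ic_I$ with $\emptyset\ne I\le J$. Then $\Phi_J\ge0$ and $\Phi_J(P_J)=0$. A telescoping sum gives
$$\varphi=\sum_{l\le p}Q^{1-2l}(j_l-c_{J|l})+(k+1-p)q_J+\sum_{l>p}Q^{1-2l}w_l .$$
It follows that $P_J$ is the unique minimizer of $\varphi$ on $\{x\in C:\Phi_J(x)=0\}$. By Hoffman's bound, $P_J$ is the unique minimizer of $\Phi_J+\delta\varphi$ on $C$ when $\delta$ is small. Choose $\delta$ so that this holds for all words and so that $\delta\max_C\varphi\le0.4\cdot4^{-mk}$.

*Step 4. The iterates.* Start at a point of $C$ with $s=1$. Since $\omega_Ic_I<Q^{2k}$ on $C$, the first model is $Q^{2k}s+\delta\varphi$. Its unique minimizer has $s=-1$, so the second model is $\Phi_\emptyset+\delta\varphi$.

By (13), if $J$ is not the last word, then $f$ coincides with $\omega_{J^+}c_{J^+}+\delta\varphi$ near $P_J$. The model $\Phi_J+\delta\varphi$ therefore produces the iterate $P_J$ and is followed by $\Phi_{J^+}+\delta\varphi$. Hence the method visits all the points $P_J$ in order.

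At the last of these points, $f\le0.4\cdot4^{-mk}$. At all earlier iterates, $f\ge0.9\cdot4^{-mk}$, because $\varphi\ge0$ on $C$. There are more than $m^k\ge N$ earlier iterates, so
$$f(x_n)-\min_Cf\ge\tfrac12\,4^{-mk}\qquad(0\le n\le N).$$
For fixed $d$, the Lipschitz constant of $f$ and the diameter of $C$ are bounded by polynomials in $m$. Since $m\le2N^{1/k}$, the theorem follows. $\square$
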